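\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[3]

\title{Limits of the Central Approximation for\\ Random Regular Factor Graph Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\X}{\mathcal{X}}

\begin{document}
\maketitle

\begin{abstract}
When the Bethe free energy of a random regular factor graph ensemble has a unique nondegenerate interior optimum, the expected partition function exceeds its exponential part by at most a constant factor.
We study how large this factor can be without such assumptions.
For fixed variable degree $l\ge3$ and factor degree $r\ge2$, and any non-negative factor on $q$ letters, it is at most $N^{O(\log^2q)}$ as the number $N$ of variables grows.
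For $r\ge l\ge3$, we construct positive factors with a unique optimum for which it is $N^{\Omega((\log q/\log\log q)^2)}$.
\end{abstract}

\section{Introduction}
Let $Z$ be the partition function of a random factor graph with $N$ variable nodes of degree $l$, factor nodes of degree $r$, and a common factor $f$ on an alphabet of size $q$.
The method of types gives the exponent $F$ in
\begin{equation*}
\E[Z]=\e^{NF}C(N).
\end{equation*}
Mori and Tanaka~\cite{MT} evaluated $C(N)$ by the central approximation.
They obtained a constant, assuming that the Bethe free energy has a unique optimum, which is interior and has a nonsingular Hessian.
They also pointed out, for the Sherrington--Kirkpatrick model, that zero eigenvalues call for a different analysis.
In this paper, we ask how much of their conclusion survives when all of these assumptions are dropped.
That is, we study
\begin{equation*}
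\theta_{l,r}(q):=\sup_f\,\limsup_{N\to\infty}\frac{\log C(N)}{\log N}
\end{equation*}
where $f$ ranges over the nonzero non-negative factors on at most $q$ letters.

The type of the variable nodes has $q-1$ degrees of freedom, and each may contribute a factor $\sqrt N$.
For $l=2$ and even $r$, all of them can do so at once.
For $l\ge3$ the answer is very different.
We prove that, for $r\ge l\ge3$ and large $q$,
\begin{equation}\label{eq:main}
c\left(\frac{\log q}{\log\log q}\right)^2\le\theta_{l,r}(q)\le c'\log^2q
\end{equation}
where $c,c'>0$ depend only on $l$ and $r$.
This range of degrees contains that of the regular low-density parity-check codes with $l\ge3$ and positive design rate.
The upper bound holds for all $l\ge3$ and $r\ge2$, and allows hard constraints and multiple or boundary optima.
For $r<l$ we prove only a lower bound of order $\log q$, which comes from independent copies of a critical Ising model.
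The lower bound in~\eqref{eq:main} needs a different mechanism.
We quantize the Gaussian model behind Young's convolution inequality on $\R^n$, and tune it so that all $n(n+1)/2$ entries of a covariance matrix stay exactly critical at a global optimum.

Precise evaluations of this kind usually assume nondegeneracy, as in Laplace summation over lattices~\cite{GJR}, in moment computations for general spin systems~\cite{GSV}, and in the enumeration of edge-colored graphs~\cite{BMW}.
The closest works on degenerate optima concern the critical Ising model on random regular graphs~\cite{Can}, \cite{PS}, which has one critical direction, and mean-field mixtures~\cite{GM}, for which local conditions for several critical directions are derived.
We know of no earlier bound on $\theta_{l,r}(q)$ that is sublinear in $q$.
The expression of $F$ by a norm follows Galanis, \v{S}tefankovi\v{c} and Vigoda~\cite{GSV}.
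The use of hypercontractivity to bound eigenfunctions and count eigenvalues is also known, see e.g.~\cite{Milman}; here we apply this idea to an $r$-linear inequality.

\section{Notations and Useful inequalities}
Unless stated otherwise, $l\ge3$ and $r\ge2$ are fixed, and
\begin{equation*}
p:=\frac l{l-1},\qquad \rho:=p-1=\frac1{l-1},\qquad b:=(l-1)(r-1).
\end{equation*}
Note that $1/p+1/l=1$ and $1<p<2$.
The entropy of a probability measure $\nu$ is $\mathcal H(\nu)$.
The Euclidean norm is $|\cdot|$.
The norms $\|\cdot\|_s$ and the pairing $\langle\cdot,\cdot\rangle$ refer to a probability measure which will be clear from the context.
The corank of a matrix is the dimension of its kernel.

\begin{lemma}[Geometric Brascamp--Lieb inequality~\cite{CLL}, \cite{BCCT}]\label{lem:BL}
Let $\xi$ be a standard Gaussian vector in a Euclidean space $H$.
Let $\pi_1,\dots,\pi_r\colon H\to\R^k$ be linear maps with $\pi_i\pi_i^t=I$ and $\sum_i\pi_i^t\pi_i=pI$.
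Then, with norms taken in the standard Gaussian measure on $\R^k$,
\begin{equation*}
\E\prod_i|G_i(\pi_i\xi)|\le\prod_i\|G_i\|_p.
\end{equation*}
Moreover, let $0\le G\in L^p$ and $G_t:=(U_tG^p)^{1/p}$, where $U_t$ is the Ornstein--Uhlenbeck semigroup.
Then $\E\prod_iG_t(\pi_i\xi)$ is nondecreasing in $t\ge0$.
\end{lemma}
This is \cite[Proposition~2.8]{BCCT} and the heat-flow monotonicity in its proof, applied to $G^p$ times the Gaussian density and followed by a dilation.

\begin{lemma}[Degenerate maximum]\label{lem:deg}
Let $g$ be smooth near $0\in\R^k$ and have a local maximum at $0$, with a Hessian of corank $d$.
Write points as $y+z$, with $y$ in the kernel of the Hessian and $z$ orthogonal to it.
In a small neighborhood of $0$,
\begin{enumerate}
\item[(i)] the set $\{g\ge g(0)-t^2\}$ is covered by $O(t^{-d})$ balls of radius $t$ as $t\to0$, and
\item[(ii)] $g(y+z)\ge g(0)-O(|y|^4+|z|^2)$.
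\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $z\mapsto g(y+z)$ is uniformly concave, and its maximizer $z(y)$ is smooth in $y$.
Hence $g(y+z)\le g(0)-c|z-z(y)|^2$, which gives (i).
The cubic Taylor terms in $y$ alone vanish since $0$ is a maximum.
Now (ii) follows from $|y|^2|z|\le|y|^4+|z|^2$.
\end{IEEEproof}

\section{Upper bound for arbitrary factors}
\subsection{Asymptotic analysis}
Let $|\X|=q$, and let $f\colon\X^r\to[0,\infty)$ be nonzero.
We take $N$ such that $M:=lN/r$ is an integer.
The $lN$ sockets of the variable nodes are matched uniformly at random with those of $M$ factor nodes, and $Z:=\sum_{\bm x\in\X^N}\prod_{\alpha=1}^Mf(\bm x_{\partial\alpha})$.
Let $N_a(\bm z)$ count the occurrences of $a$ in $\bm z\in\X^r$.
As in~\cite{MT},
\begin{equation}\label{eq:types}
\E[Z]=\sum_{v,u}\binom N{\{v(a)\}}\binom{lN}{\{lv(a)\}}^{-1}\binom M{\{u(\bm z)\}}\prod_{\bm z}f(\bm z)^{u(\bm z)}
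\end{equation}
where the types satisfy $\sum_{\bm z}N_a(\bm z)u(\bm z)=lv(a)$ for all $a$.
The Bethe exponent is
\begin{equation}\label{eq:max}
F:=\max_\mu\Psi(\mu),\qquad
\Psi(\mu):=\frac lr\mathcal H(\mu)-(l-1)\mathcal H(\nu_\mu)+\frac lr\sum_{\bm z}\mu(\bm z)\log f(\bm z)
\end{equation}
where $\mu$ is a probability measure on $\X^r$ and $\nu_\mu(a):=\sum_{\bm z}\mu(\bm z)N_a(\bm z)/r$.

For a maximizer $\mu$, let $(X_1,\dots,X_r)$ be a sample from $\mu$ listed in uniformly random order.
Each $X_i$ has the law $\nu:=\nu_\mu$.
Define a self-adjoint operator on $L^2(\nu)$ by $(Th)(a):=\E[h(X_2)\mid X_1=a]$.
The determinant in \cite[Theorem~5]{MT} is that of $(I-bT)/l$ on the functions of zero mean.
We therefore measure the failure of its assumption by the number of critical directions
\begin{equation*}
d(f):=\max_\mu\,\dim\ker(I-bT)
\end{equation*}
where $\mu$ ranges over the maximizers in~\eqref{eq:max}.

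\begin{theorem}[Upper bound on the subexponential factor]\label{thm:upper}
For $l\ge3$ and $r\ge2$, there is $\kappa=\kappa(l,r)$ such that every nonzero $f\ge0$ on $q\ge2$ letters satisfies
\begin{equation}\label{eq:corank}
d(f)\le\kappa\log^2q.
\end{equation}
Furthermore, as $N\to\infty$ with $f$ fixed,
\begin{equation}\label{eq:upper}
\E[Z]=O\left(\e^{NF}N^{d(f)/2}(\log N)^{q/2}\right).
\end{equation}
In particular, $\theta_{l,r}(q)\le(\kappa/2)\log^2q$.
\end{theorem}

Since $Z^k$ is the partition function of a factor on $q^k$ letters, the subexponential factor of the $k$th moment is at most $N^{O(k^2\log^2q)}$, although its variable-type has $q^k-1$ degrees of freedom.

The assumption $l\ge3$ is necessary.
For $l=2$, even $r$ and $f(\bm z)=\prod_{i=1}^{r/2}\mathbb I\{z_{2i-1}=z_{2i}\}$, one has $F=0$, and~\eqref{eq:types} becomes
\begin{equation*}
\E[Z]=\binom{2N}N^{-1}\sum_v\prod_a\binom{2v(a)}{v(a)}=\prod_{k=0}^{N-1}\frac{q+2k}{1+2k}=\Theta\left(N^{(q-1)/2}\right).
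\end{equation*}

\subsection{On the maximization problem}
Let $P(x):=\sum_{\bm z}f(\bm z)\prod_ix(z_i)$.
For a probability measure $\nu$ on $\X$, let $\Phi(\nu):=P(\nu^{1/p})$.

\begin{lemma}[Norm formula]\label{lem:norm}
One has $\max\Phi=\e^{rF/l}$.
The maximizers of $\Psi$ and $\Phi$ correspond bijectively through $\nu=\nu_\mu$ and $\mu(\bm z)\propto f(\bm z)\prod_i\nu(z_i)^{1/p}$.
For such a pair, let $S$ be the support of $\nu$.
Then the following hold.
\begin{enumerate}
\item[(i)] $\E\prod_iG_i(X_i)\le r^r\prod_i\|G_i\|_p$ for all $G_1,\dots,G_r\ge0$, where the norms refer to $\nu$.
\item[(ii)] No $\bm z$ with $f(\bm z)>0$ has exactly one entry outside $S$. In particular, $S=\X$ if $f>0$.
\item[(iii)] On the probability measures supported in $S$, the Hessian of $\Phi$ at $\nu$ has corank $\dim\ker(I-bT)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider $\mathcal H(\mu)+\sum_{\bm z}\mu(\bm z)\log f(\bm z)+(r/p)\sum_a\nu_\mu(a)\log\nu(a)$.
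Its maximum over $\mu$ is $\log\Phi(\nu)$, and its maximum over $\nu$ is $(r/l)\Psi(\mu)$.
When finite, each is attained only at the stated measure.
This proves the first two assertions.

With $x=\nu^{1/p}$, maximality and homogeneity give
$\E\prod_iG(X_i)=P(xG)/P(x)\le\|G\|_p^r$ for $G\ge0$.
The choice $G=\sum_iG_i/\|G_i\|_p$ gives (i).
If (ii) failed with a letter $a\notin S$, setting $x(a)=t$ would increase $P$ by at least a constant times $t$, and $\sum x^p$ only by $t^p$.
This contradicts maximality for small $t$.
Finally, $h\mapsto\nu(1+h)^p/\|1+h\|_p^p$ is a local chart for $h$ of zero mean, and
\begin{equation*}
\log\frac{\E\prod_i(1+h(X_i))}{\|1+h\|_p^r}=-\frac{r\rho}2\langle h,(I-bT)h\rangle+O(\|h\|_\infty^3).
\end{equation*}
Every element of $\ker(I-bT)$ has zero mean because $b\ne1$, so (iii) follows.
\end{IEEEproof}

\subsection{Proof}
We first prove~\eqref{eq:corank}.
In this part, implied constants depend only on $l$ and $r$.
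Fix a maximizer.
We claim that every $\phi$ with $\phi=bT\phi$ satisfies
\begin{equation}\label{eq:pointwise}
|\phi(a)|\le O(1)\left(1+\log\frac1{\nu(a)}\right)\|\phi\|_2,\qquad a\in S.
\end{equation}
Let $\psi:=|\phi|\ne0$ and $\sigma(a):=-\log\nu\{\psi\ge\psi(a)\}$.
Then $0\le\sigma(a)\le\log(1/\nu(a))$, and $\nu\{\sigma\ge t\}\le\e^{-t}$ for all $t\ge0$.
The function $U(t):=t-\sqrt t$ is convex, superadditive and at least $-1/4$.
Let $a_0$ maximize $\psi/(1+U(\sigma))$, and put $s:=\sigma(a_0)$ and $S_0:=\{\psi\ge\psi(a_0)\}$, so that $\nu(S_0)=\e^{-s}$.
From $\psi\le bT\psi$,
\begin{equation*}
\psi(a_0)\le\E[\psi(X_1)\mid X_1\in S_0]\le(l-1)\sum_{j=2}^r\E[\psi(X_j)\mid X_1\in S_0].
\end{equation*}
With $V:=\sum_{j=2}^r\sigma(X_j)$, the choice of $a_0$ and superadditivity give
\begin{equation}\label{eq:maxprinciple}
1+U(s)\le b+(l-1)\,\E[U(V)\mid X_1\in S_0].
\end{equation}

Suppose that $s\ge l-1$, and put $\alpha:=(1-1/s)/p\ge1/4$.
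The tail bound on $\sigma$ gives $\|\e^{\alpha\sigma}\|_p^p\le s$.
Apply Lemma~\ref{lem:norm}(i) to the indicator of $S_0$ and $r-1$ copies of $\e^{\alpha\sigma}$.
Since $\alpha\rho s=(s-1)/l$, we obtain
\begin{equation*}
\E\left[\e^{\alpha(V-\rho s)}\,\middle|\,X_1\in S_0\right]\le r^rs^r\,\e^{s/l-\alpha\rho s}=r^rs^r\e^{1/l}.
\end{equation*}
By Jensen's inequality, $\E[(V-\rho s)_+\mid X_1\in S_0]=O(\log s)$.
Also $U(V)\le U(\rho s)+(V-\rho s)_+$ because $\rho s\ge1$.
Hence~\eqref{eq:maxprinciple} yields
\begin{equation*}
s-\sqrt s\le s-\sqrt{(l-1)s}+O(\log s).
\end{equation*}
As $l\ge3$, it follows that $s=O(1)$ in all cases.
Therefore $\psi(a_0)\le\e^{s/2}\|\phi\|_2=O(\|\phi\|_2)$, and the choice of $a_0$ gives~\eqref{eq:pointwise}.

Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of $\ker(I-bT)$.
Applying~\eqref{eq:pointwise} at $a$ to $\sum_i\phi_i(a)\phi_i$ and averaging, we get
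\begin{equation*}
d=\sum_a\nu(a)\sum_i\phi_i(a)^2\le O(1)\sum_a\nu(a)\left(1+\log\frac1{\nu(a)}\right)^2=O(\log^2q).
\end{equation*}
The last step uses $\nu\{a:\log(1/\nu(a))>\log q+t\}\le\e^{-t}$.
This proves~\eqref{eq:corank}.

We next prove~\eqref{eq:upper}, and now allow constants to depend on $f$.
Let $c_v$ be the coefficient of $\prod_ax(a)^{lv(a)}$ in $P(x)^M$.
Since $k!=\Theta(\sqrt{k+1}\,(k/\e)^k)$ for all $k\ge0$, equation~\eqref{eq:types} gives
\begin{equation}\label{eq:stirling}
\E[Z]=\Theta(1)\sum_vc_v\prod_a\left(\frac{v(a)}N\right)^{(l-1)v(a)}.
\end{equation}
Group the types according to the vector $k(a):=\lfloor\sqrt{v(a)}\rfloor+1$, and let $\nu_k(a):=k(a)^2/|k|^2$.
Within a group, $|v(a)-N\nu_k(a)|=O(k(a))$, so that
\begin{equation*}
\sum_av(a)\log\frac{v(a)}{N\nu_k(a)}\le\sum_a\frac{(v(a)-N\nu_k(a))^2}{N\nu_k(a)}=O(1).
\end{equation*}
Thus a whole group contributes at most $O(1)\sum_vc_v\prod_a\nu_k(a)^{(l-1)v(a)}\le O(\Phi(\nu_k)^M)=O(\e^{NF})$.

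The term of $v$ in~\eqref{eq:stirling} is at most $\Phi(v/N)^M$.
Hence the types with $\Phi(v/N)<\max\Phi-t^2$ contribute $O(\e^{NF})$ in total, if $t^2$ is a large constant times $(\log N)/N$.
It remains to count the groups which meet the set $\{\Phi\ge\max\Phi-t^2\}$.
By compactness, we may work near one maximizer, with support $S$.
For a nearby $\nu'$, let $\tau:=\nu'(\X\setminus S)$, and let $\nu'_S$ be $\nu'$ conditioned on $S$.
Lemma~\ref{lem:norm}(ii) and $2/p>1$ give
\begin{equation*}
\Phi(\nu')\le(1-\tau)^{r/p}\Phi(\nu'_S)+O(\tau^{2/p})\le\Phi(\nu'_S)-c\tau
\end{equation*}
for some $c>0$.
On the set in question, therefore, $\tau=O(t^2)$ and $\Phi(\nu'_S)\ge\max\Phi-t^2$.
By Lemmas~\ref{lem:deg}(i) and~\ref{lem:norm}(iii), the vector $\sqrt{N\nu'}$ lies in one of $O(t^{-d(f)})$ balls of radius $O(\sqrt{\log N})$.
These meet $O(N^{d(f)/2}(\log N)^{q/2})$ groups, which proves~\eqref{eq:upper}.\hfill\IEEEQED

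\section{Ensembles with many critical directions}
\subsection{Asymptotic analysis}
The following theorem is the main construction of this paper.

\begin{theorem}[Quadratically many critical directions]\label{thm:lower}
Let $r\ge l\ge3$.
There is $c=c(l,r)$ such that, for every sufficiently large $n$, there is a strictly positive factor $f$ on at most $n^{cn}$ letters with the following properties.
The maximizer in~\eqref{eq:max} is unique and strictly positive, $d(f)\ge n(n+1)/2$, and
\begin{equation*}
\E[Z]=\Omega\left(\e^{NF}N^{n(n+1)/8}\right)\qquad\text{as }N\to\infty.
\end{equation*}
\end{theorem}

Taking the largest $n$ with $n^{cn}\le q$ gives the lower bound in~\eqref{eq:main}.
These ensembles satisfy every assumption of \cite[Theorem~5]{MT} except the one on the determinant.
The estimate of $\E[Z]$ follows from that of $d(f)$ by the next lemma.

\begin{lemma}[Contribution of critical directions]\label{lem:quarter}
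If $f>0$, then $\E[Z]=\Omega(\e^{NF}N^{d(f)/4})$ as $N\to\infty$.
\end{lemma}
\begin{IEEEproof}
Take a maximizer $\mu$ attaining $d:=d(f)$.
It is strictly positive by Lemma~\ref{lem:norm}.
For $\phi=bT\phi$, put $g(\bm z):=\sum_i\phi(z_i)$.
The perturbation $\mu g$ of $\mu$ changes $\nu$ by $\nu(\phi+(r-1)T\phi)=p\nu\phi$, and $\sum\mu g^2=rp\|\phi\|_2^2$.
So $\phi\mapsto g$ is injective, and the second derivative of $\Psi$ in this direction is $(-lp+(l-1)p^2)\|\phi\|_2^2=0$.
The Hessian of $\Psi$ is negative semidefinite, hence it has corank $d'\ge d$.

Let $k:=q^r-1$.
For $u/M$ near $\mu$, the term in~\eqref{eq:types} is $\Theta(N^{-k/2}\e^{N\Psi(u/M)})$.
A type $u$ is admissible if it is congruent modulo $l$ to the type concentrated on a fixed constant tuple.
Such types form a translate of a fixed lattice of rank $k$.
By Lemma~\ref{lem:deg}(ii), $\Omega(N^{3d'/4+(k-d')/2})$ of them satisfy $\Psi(u/M)\ge F-O(1/N)$.
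Summing their terms proves the lemma.
\end{IEEEproof}

For comparison, here is a product construction, valid for all $l\ge3$ and $r\ge2$.
Let $\mu_0(\bm z):=2^{-r}(1+b^{-1}\sum_{i<j}z_iz_j)>0$ on $\{\pm1\}^r$.
For $|a_i|\le1$, the Cauchy--Schwarz inequality and the two-point inequality~\cite{Bonami} give, under $\mu_0$,
\begin{equation*}
\E\prod_i(1+a_iX_i)=1+\frac\rho{r-1}\sum_{i<j}a_ia_j
\le\Big(1+\rho\sum_ia_i^2+\rho^2\sum_{i<j}a_i^2a_j^2\Big)^{1/2}
\le\prod_i\sqrt{1+\rho a_i^2}\le\prod_i\|1+a_iX_i\|_p.
\end{equation*}
Thus $\E\prod_iG_i(X_i)\le\prod_i\|G_i\|_p$ for all $G_i\ge0$.
This extends to $\mu_0^{\otimes n}$ by integrating one coordinate at a time.
Hence the uniform measure maximizes $\Phi$ for $f=\mu_0^{\otimes n}$, and the $n$ coordinate functions lie in $\ker(I-bT)$.
By Lemma~\ref{lem:quarter}, $\theta_{l,r}(q)\ge\lfloor\log_2q\rfloor/4$.
We do not know whether this order can be exceeded for $r<l$, nor whether the factor $(\log\log q)^2$ in~\eqref{eq:main} is necessary.

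\subsection{On the Gaussian model}
From now on $r\ge l$.
Implied constants depend only on $l$ and $r$ unless stated otherwise.
For $j=1,\dots,2r$, let $I_j:=\{j,\dots,j+l-1\}$ modulo $r$.
Each $I_j$ has $l$ distinct elements, and each $i\in\{1,\dots,r\}$ belongs to $L:=2l$ of these sets.
Let $\xi$ be a standard Gaussian vector in
\begin{equation*}
H:=\Big\{(\xi_{ij})_{j\le2r,\,i\in I_j}:\ \xi_{ij}\in\R^n,\ \sum_{i\in I_j}\xi_{ij}=0\text{ for all }j\Big\}.
\end{equation*}
Put $Y_{ij}:=\sqrt p\,\xi_{ij}$ and $Y_i:=(Y_{ij})_{j:\,i\in I_j}\in(\R^n)^L$.
Each $Y_i$ has the standard Gaussian law $\gamma$.
Blocks with different $j$ are independent, and $\E[Y_{ij}Y_{i'j}^t]=-\rho I$ for $i\ne i'$.
The maps $\pi_i\colon\xi\mapsto Y_i$ satisfy the assumptions of Lemma~\ref{lem:BL}.

We write $L^s$ for the space of functions in $L^s(\gamma)$ that are invariant under permutations and sign changes of the blocks $y_1,\dots,y_L\in\R^n$.
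Let $\gamma_\Sigma:=\mathcal N(0,\Sigma)^{\otimes L}$ for positive definite $\Sigma$, and define
\begin{equation*}
\Lambda(G):=\E\prod_{i=1}^rG(Y_i),\qquad
u_\Sigma:=\left(\frac{\mathrm d\gamma_\Sigma}{\mathrm d\gamma}\right)^{1/l}
=\frac1{\det\Sigma}\exp\Big\{\frac1{2l}\sum_{k=1}^Ly_k^t(I-\Sigma^{-1})y_k\Big\},\qquad
G_\Sigma:=u_\Sigma^{l-1}.
\end{equation*}
If $G\ge0$ and $g$ is the Lebesgue density of $G^p\gamma$, then $\Lambda(G)=\int_H\prod_ig(\pi_i\xi)^{1/p}\mathrm d\xi$.
Since $\dim H=rLn/p$, this is unchanged when $G^p\gamma$ is pushed forward by one invertible matrix acting on every block.
The same change of variables shows that
\begin{equation}\label{eq:tilt}
\prod_iG_\Sigma(Y_i)\text{ is the density of the law of }(\Sigma^{1/2}Y_{ij})\text{ with respect to that of }(Y_{ij}).
\end{equation}
In particular, every $G_\Sigma$ attains equality in $\Lambda(G)\le\|G\|_p^r$.

Let $K$ be the space of the functions $\sum_k(y_k^tJy_k-\operatorname{tr}J)$, where $J$ is a symmetric $n\times n$ matrix.
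It has dimension $D:=n(n+1)/2$, and is the tangent space of $\{u_\Sigma\}$ at $\Sigma=I$.
Let $\Pi_0$ and $\Pi_K$ be the orthogonal projections onto the constants and onto $K$.
The analogue of $bT$ is the operator $A$ defined by
\begin{equation*}
\langle g,Ah\rangle:=\frac{l-1}r\sum_{i\ne i'}\E[g(Y_i)h(Y_{i'})].
\end{equation*}

\begin{lemma}[Spectrum]\label{lem:spec}
One has $A=b\Pi_0+\Pi_K+R$, where $0\le R\le1/4$ on $L^2$ and $R$ vanishes on the constants and on $K$.
Each of $A$, $\Pi_K$ and $R$ maps $L^p$ to $L^l$ with norm at most $b$.
\end{lemma}
\begin{IEEEproof}
The operator $A$ preserves the Hermite degree, and only even degrees occur in $L^2$.
Let $h$ have pure degree $k\ge2$.
Let $h_{ii'}$ be the conditional expectation of $h(Y_i)$ given the blocks $Y_{ij}$ with $i'\in I_j$.
Mehler's formula and the invariance of $h$ give $\E[h(Y_i)h(Y_{i'})]=\rho^k\|h_{ii'}\|_2^2$.
For fixed $i$, a Hermite monomial of $h$ survives in $h_{ii'}$ for at most $l-1$ indices $i'\ne i$, and for exactly $l-1$ if it involves a single block.
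Hence $0\le\langle h,Ah\rangle\le\rho^{k-2}\|h\|_2^2$.
The space of degree two is $K$, and there the upper bound is an equality.
This gives the decomposition.
Lemma~\ref{lem:BL} gives $|\langle g,Ah\rangle|\le b\|g\|_p\|h\|_p$.
By the Cauchy--Schwarz inequality, the same holds for $\Pi_K$ and $R$, which lie between $0$ and $A$.
\end{IEEEproof}

We also need stability of the maximizers $G_\Sigma$.
Much more general results are in \cite{BC} and \cite{Ammari}, with constants that depend on the dimension.
Since we need control in $n$, we give a proof for our case.
It uses known ideas: a splitting into small and large values as in~\cite{Christ}, and a flow to pass from local to global as in \cite{DEFFL} and \cite{Ammari}.

\begin{lemma}[Stability]\label{lem:stab}
There is $\eta_0=\eta_0(l,r)>0$ such that, if $0\le G\in L^p$, $\|G\|_p=1$ and $\Lambda(G)\ge1-\eta$ with $\eta<\eta_0$, then $\|G-G_\Sigma\|_p=O(\sqrt\eta)$ for some $\Sigma$.
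\end{lemma}
\begin{IEEEproof}
Let $a(G):=\sup_\Sigma\langle G,u_\Sigma\rangle\in(0,1]$ and $\Delta(G):=a(G)^{-p}-1$.
Both are continuous in $L^p$ because $\|u_\Sigma\|_l=1$.
In terms of the eigenvalues $\lambda$ of $\Sigma$,
$\|u_\Sigma\|_1=\prod_\lambda(\lambda^{-1/p}/l+\lambda^{1/l}/p)^{-L/2}$.
This tends to zero when $\Sigma$ leaves the compact sets of positive definite matrices.
Then $u_\Sigma\to0$ weakly in $L^l$, so the supremum is attained.
By the invariance above, we may assume that it is attained at $\Sigma=I$.
Writing $G=a(G)(1+h)$, we have $h\ge-1$, $\Pi_0h=0$ and, by stationarity, $\Pi_Kh=0$.

Let $\omega(t):=(1+t)^p-1-pt$, so that $\int\omega(h)\,\mathrm d\gamma=\Delta:=\Delta(G)$.
One has $\omega(t)\ge(3/8)p\rho t^2$ on $[-1,1/3]$, and $t^p=O(\omega(t))$ for $t>1/3$.
Split $h=h_1+h_2$ according to these two ranges.
Then $\|h_1\|_2^2\le8\Delta/(3p\rho)$ and $\|h_2\|_p=O(\Delta^{1/p})$.
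As $\Delta\to0$, uniformly in $n$, we get $\|h\|_p=O(\sqrt\Delta)$ and
\begin{equation*}
\langle h,Ah\rangle=\langle h,Rh\rangle\le\left(\tfrac12\|h_1\|_2+\sqrt b\,\|h_2\|_p\right)^2\le\frac{2\Delta}{3p\rho}+o(\Delta).
\end{equation*}
Expand $\Lambda(1+h)$, and bound the terms of order three and higher by Lemma~\ref{lem:BL}.
This gives
\begin{equation*}
\Lambda(G)=\frac{1+(r\rho/2)\langle h,Ah\rangle+O(\Delta^{3/2})}{(1+\Delta)^{r/p}}\le1-\frac{2r}{3p}\Delta+o(\Delta).
\end{equation*}
Since $r/p\ge2$, there is $\eta_0>0$ such that $\Delta(G)\le\eta_0$ implies $\Lambda(G)\le1-\Delta(G)$.

Suppose that $\Delta(G)>\eta_0$.
The flow $G_t$ of Lemma~\ref{lem:BL} is continuous in $L^p$ and tends to $1$, so $\Delta(G_t)=\eta_0$ for some $t$.
Then $\Lambda(G)\le\Lambda(G_t)\le1-\eta_0$, contrary to the assumption.
Hence $\Delta(G)\le\eta$, and $\|G-1\|_p\le1-a(G)+\|h\|_p=O(\sqrt\eta)$.
\end{IEEEproof}

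\subsection{Proof}
We now prove Theorem~\ref{thm:lower}.
Quantization destroys the exact flatness of $\Lambda$ along $\{G_\Sigma\}$.
We restore it up to third order by a perturbation, which also contains a confining quartic term.

Let $n$ be large, $\epsilon:=n^{-c_1}$ and $\delta:=\epsilon^2$.
The symbol $O^*(t)$ denotes a quantity bounded by $n^ct$, where $c$ depends on $l$ and $r$ but not on $c_1$.
The integer $c_1=c_1(l,r)$ is chosen last, so that each of the finitely many bounds $O^*(\epsilon^\alpha)$, $\alpha>0$, below is smaller than the negative power of $n$ with which it is compared.

\subsubsection{Coordinates}
Let $\beta$ range over the $D$ vectors $e_s+e_t$, $1\le s\le t\le n$, where $e_s$ are the unit vectors of $\R^n$.
Put
\begin{equation*}
m_\beta(\Sigma):=\e^{-\beta^t\Sigma\beta/2}-\e^{-|\beta|^2/2}\in(-1,1).
\end{equation*}
The vector $m(\Sigma)$ determines $\Sigma$.
The inverse $\Sigma(m)$ is holomorphic for $m\in\mathbb C^D$ with $|m|\le n^{-3}$, and the entries of $\Sigma(m)-I$ are $O(|m|)$.
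On this ball, the explicit formula for $u_m:=u_{\Sigma(m)}$ gives
\begin{equation}\label{eq:um}
|u_m(y)-1|+|\nabla u_m(y)|\le O(n^2|m|)\,\e^{|y|^2/(8ln)}.
\end{equation}
Note that $\|\e^{|y|^2/(4ln)}\|_{2l}=O(1)$.
Hence $m\mapsto u_m$ is holomorphic in the complex space $L^l$, and $\|u_m-1\|_l=O(n^2|m|)$.
Its derivative at $0$, written $\zeta\mapsto\dot u_\zeta$, is an isomorphism from $\R^D$ to $K$.
This map and its inverse have norm $O^*(1)$.

\subsubsection{The factor}
Tile $[-1/\delta,1/\delta]^{Ln}$ by cubes of side $\delta$, and merge the cubes related by permutations and sign changes of the blocks.
The resulting cells, together with the complement of the box, form the alphabet $\X$.
Thus $|\X|\le(2\delta^{-2})^{Ln}+1\le n^{cn}$ with $c=c(l,r)$ once $c_1$ is fixed.
Let $\Pi$ be the conditional expectation on the cells.
By~\eqref{eq:um}, $|u_m-\Pi u_m|\le O^*(\delta)\e^{|y|^2/(4ln)}$ inside the box.
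The complement has measure at most $2Ln\e^{-1/(2\delta^2)}$, and $\|u_m\|_{2l}=O(1)$.
Therefore
\begin{equation}\label{eq:quant}
\|u_m-\Pi u_m\|_l=O^*(\delta).
\end{equation}

Consider the polynomials
\begin{equation*}
Q(m)=-\epsilon\Big(\sum_\beta m_\beta^2\Big)^2+Q_3(m)
\end{equation*}
where $Q_3$ lies in the compact convex set $\mathcal Q$ of real polynomials of degree at most three whose coefficients have absolute sum at most $\epsilon$.
Let $y_1,\dots,y_4$ be four of the blocks of $Y_1$.
Define a random variable $W_Q$ by replacing each monomial $m_{\beta_1}\cdots m_{\beta_k}$ of $Q$, with its variables in a fixed order, by
$\prod_{s=1}^k(\cos(\beta_s^ty_s)-\e^{-|\beta_s|^2/2})$.
Then $\|W_Q\|_\infty=O^*(\epsilon)$, and~\eqref{eq:tilt} gives
\begin{equation}\label{eq:WQ}
\E\Big[W_Q\prod_iG_\Sigma(Y_i)\Big]=Q(m(\Sigma))\qquad\text{for all }\Sigma.
\end{equation}
For cells $a_1,\dots,a_r$, define
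\begin{equation*}
f(a_1,\dots,a_r):=\frac{\E\left[(1+W_Q)\prod_i\mathbb I\{Y_i\in a_i\}\right]+\delta\prod_i\gamma(a_i)}{\prod_i\gamma(a_i)^{1/p}}>0.
\end{equation*}
If $G\ge0$ is constant on the cells and $x(a)=\gamma(a)^{1/p}G(a)$, then $\sum_ax(a)^p=\|G\|_p^p$ and $P(x)=P_Q(G)$, where
\begin{equation*}
P_Q(G):=\Lambda(G)+\E\Big[W_Q\prod_iG(Y_i)\Big]+\delta\langle G,1\rangle^r.
\end{equation*}
By Lemma~\ref{lem:norm}, problem~\eqref{eq:max} is equivalent to maximizing $P_Q(G)$ over $G=\Pi G\ge0$ with $\|G\|_p=1$.

\subsubsection{Reduction to $D$ variables}
We use a Lyapunov--Schmidt reduction.
For $u\in L^l$, define $B_Q(u)\in L^l$ by the bilinear pairing
\begin{equation*}
\langle g,B_Q(u)\rangle:=\frac1r\left.\frac{\mathrm d}{\mathrm dt}P_Q(u^{l-1}+tg)\right|_{t=0},\qquad g\in L^p.
\end{equation*}
Define $B$ in the same way from $\Lambda$.
Both are homogeneous polynomial maps of degree $b$ on $L^l$.
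By Lemma~\ref{lem:BL} and H\"older's inequality, the multilinear maps underlying $B$ and $B_Q-B$ have norms at most $1$ and $O^*(\epsilon)$, respectively.
The derivative of $B$ at $1$ is $A$.
By~\eqref{eq:tilt} and analytic continuation, $B(u_m)=u_m$.

For $|m|\le n^{-3}$, consider the equation
\begin{equation}\label{eq:LS}
u=\Pi\left(B_Q(u)-\Pi_Kw\right),\qquad u=u_m+w
\end{equation}
for $w\in L^l$.
With $A':=b\Pi_0+\Pi R$, it reads
\begin{equation}\label{eq:LS2}
(I-A')w=\Pi\left(B_Q(u_m+w)-u_m-Aw\right)+(\Pi-I)u_m.
\end{equation}
By Lemma~\ref{lem:spec}, $(I-A')^{-1}$ has norm at most $4/3$ on $L^2$, and $A'$ maps $L^2$ to $L^l$ with norm $O(1)$.
So $(I-A')^{-1}=I+A'(I-A')^{-1}$ has norm $O(1)$ on $L^l$.
On a ball $\|w\|_l\le c_0\le1$, the right-hand side of~\eqref{eq:LS2} has Lipschitz constant $O(c_0+1/n)+O^*(\epsilon)$.
At $w=0$ it has norm $O^*(\epsilon)$, by~\eqref{eq:quant}.
For a small $c_0=c_0(l,r)$, the contraction principle thus gives a unique solution $w(m)$ in this ball, and $\|w(m)\|_l=O^*(\epsilon)$.
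The solution is holomorphic in $m$, continuous in $(m,Q)$, and real for real $m$.
By~\eqref{eq:LS}, $u(m):=u_m+w(m)$ is constant on the cells.

Let $\mathcal F(u):=P_Q(u^{l-1})-(r/p)\langle u^l,1\rangle$ and $\Gamma(m):=\mathcal F(u(m))$.
The derivative of $\mathcal F$ at $u$ in a direction $z$ is $r(l-1)\langle u^{l-2}z,B_Q(u)-u\rangle$.
Hence~\eqref{eq:LS} gives, for the derivative in a direction $\zeta$,
\begin{equation}\label{eq:grad}
\partial_\zeta\Gamma(m)=r(l-1)\left\langle u(m)^{l-2}\partial_\zeta u(m),\,\Pi_Kw(m)\right\rangle.
\end{equation}

\subsubsection{Choice of $Q$}
By~\eqref{eq:WQ} and analytic continuation, $\mathcal F(u_m)=1-r/p+Q(m)+O(\delta)$.
On the segment from $u_m$ to $u(m)$, one has $\|B_Q(u)-u\|_l=O^*(\epsilon)$.
Therefore
\begin{equation*}
\Gamma(m)=1-r/p+Q(m)+E_Q(m)
\end{equation*}
where $E_Q$ is holomorphic and $O^*(\epsilon^2)$ for $|m|\le n^{-3}$.
By Cauchy's estimates, its derivatives of order at most four are $O^*(\epsilon^2)$ for $|m|\le n^{-3}/2$.
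Send $Q_3$ to the Taylor polynomial of degree three of $-E_Q$ at $0$.
This is a continuous map from $\mathcal Q$ to itself, so it has a fixed point by Brouwer's theorem.
We fix this $Q_3$, whose coefficients are $O^*(\epsilon^2)$.
Then
\begin{equation}\label{eq:quartic}
\nabla\Gamma(m)=-4\epsilon|m|^2m+O^*(\epsilon^2|m|^3),\qquad m\in\R^D,\ |m|\le n^{-3}/2.
\end{equation}
In particular, $0$ is the only critical point of $\Gamma$ in this real ball.

\subsubsection{The global maximizer}
Let $G^*$ be any maximizer of $P_Q$ over $G=\Pi G\ge0$ with $\|G\|_p=1$, and let $P^*$ be the maximum.
Then $P^*\ge P_Q(1)\ge1-O^*(\epsilon^2)$, and so $\Lambda(G^*)\ge1-O^*(\epsilon)$.
Lemma~\ref{lem:stab} gives $\Sigma$ with $\|G^*-G_\Sigma\|_p=O^*(\epsilon^{1/2})$.
From $\Lambda(G^*)\le1$, Lemma~\ref{lem:BL}, equation~\eqref{eq:WQ} and $|m_\beta(\Sigma)|<1$,
\begin{equation*}
1-O^*(\epsilon^2)\le P^*\le1+\delta+Q(m(\Sigma))+r\|W_Q\|_\infty\|G^*-G_\Sigma\|_p\le1-\epsilon|m(\Sigma)|^4+O^*(\epsilon^{3/2}).
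\end{equation*}
Thus $|m(\Sigma)|=O^*(\epsilon^{1/8})$ and $\|u_\Sigma-1\|_l=O^*(\epsilon^{1/8})$.
Also $\|(G^*)^\rho-u_\Sigma\|_l\le\|G^*-G_\Sigma\|_p^\rho$, since $|s^\rho-t^\rho|\le|s-t|^\rho$ for $s,t\ge0$.

As $f>0$, the maximizer is strictly positive, and the Lagrange condition is $\Pi B_Q((G^*)^\rho)=P^*(G^*)^\rho$.
So $u^*:=(P^*)^{-1/(b-1)}(G^*)^\rho$ satisfies
\begin{equation*}
\Pi B_Q(u^*)=u^*,\qquad\|u^*-1\|_l=O^*(\epsilon^\alpha),\qquad\alpha:=\min\{1/8,\rho/2\}.
\end{equation*}
The map $m\mapsto\Pi_Ku_m$ vanishes at $0$, has derivative $\zeta\mapsto\dot u_\zeta$ there, and has second derivatives $O^*(1)$ for $|m|\le n^{-3}/2$.
The inverse function theorem therefore gives a real $m^*$ with $|m^*|=O^*(\epsilon^\alpha)$ and $\Pi_Ku_{m^*}=\Pi_Ku^*$.
Then $w=u^*-u_{m^*}$ solves~\eqref{eq:LS} and has norm at most $c_0$, so it equals $w(m^*)$.
Since $\Pi_Kw=0$, equation~\eqref{eq:grad} gives $\nabla\Gamma(m^*)=0$, and hence $m^*=0$.
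Thus $u^*=u(0)$.
This determines $G^*$, so the maximizer is unique.

\subsubsection{The critical directions}
Consider the bilinear form $(\zeta,z)\mapsto\langle u(m)^{l-2}\partial_\zeta u(m),z\rangle$ on $\R^D\times K$.
At $m=0$, both $w$ and its first derivatives are $O^*(\epsilon)$ in $L^l$, by Cauchy's estimates.
So the form differs from $\langle\dot u_\zeta,z\rangle$ by $O^*(\epsilon)|\zeta|\|z\|_2$, and it is nondegenerate at and near $m=0$.
In the rest of the proof, $n$ is fixed and $m\to0$.
By~\eqref{eq:grad} and~\eqref{eq:quartic}, $\Pi_Kw(m)=O(|m|^3)$.
Hence~\eqref{eq:LS} gives
\begin{equation}\label{eq:almost}
\Pi B_Q(u(m))-u(m)=O(|m|^3).
\end{equation}

Let $(X_1,\dots,X_r)$, $\nu$ and $T$ belong to the maximizer for $f$, so that $\nu(a)\propto\gamma(a)u^*(a)^l$.
For a function $h$ on $\X$, the definition of $B_Q$, Lemma~\ref{lem:norm} and $\Pi B_Q(u^*)=u^*$ give
\begin{equation*}
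\Pi B_Q(u^*(1+h))(a)=u^*(a)\,\E\Big[\prod_{j=2}^r(1+h(X_j))^{l-1}\Bigm|X_1=a\Big]
=u^*(a)\left(1+b(Th)(a)+O(\|h\|_\infty^2)\right).
\end{equation*}
Differentiating~\eqref{eq:almost} at $0$ shows that $h_\zeta:=\partial_\zeta u(0)/u^*$ satisfies $h_\zeta=bTh_\zeta$.
The map $\zeta\mapsto h_\zeta$ is injective because the bilinear form is nondegenerate.
Therefore $d(f)\ge D=n(n+1)/2$, and Lemma~\ref{lem:quarter} completes the proof of Theorem~\ref{thm:lower}.\hfill\IEEEQED

\end{document}
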